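\documentclass[conference, onecolumn, 11pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Exact Threshold for Identifying Fair Auditors from Non-Comparative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-comparative auditing, a human auditor compares a proposed outcome with the outcome she believes an individual deserves, and reports only whether the two are close. Her desired outcome, tolerance and metric are hidden, so it is unclear whether such verdicts can reveal her own biases. This paper determines exactly how many verdicts are needed. Outcomes are lotteries over $M$ labels, the auditor accepts a benchmark system with some margin, and her norm and tolerance may change arbitrarily between individuals. We show that $M-1$ non-adaptive verdicts per individual suffice to estimate her statistical parity, equal opportunity and calibration gaps to any accuracy. We also show that $M-2$ verdicts per individual, even if chosen adaptively over the entire population, cannot distinguish a nearly fair auditor from one whose gap is nearly the largest possible. This holds already for Mahalanobis metrics. Both results follow from a theorem on random convex functions on $\R^m$ with uniformly linear growth: their $(m+1)$-point marginals determine the law of the minimum, whereas identical $m$-point marginals can hide almost any two laws.
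\end{abstract}

\section{Introduction}
Decision-support systems in lending, hiring and criminal justice are often reviewed by people. Telukunta and Nadendla \cite{TN21} model such a review through \emph{non-comparative fairness}. An auditor has a desired outcome $f(x)$ for each individual $x$, and accepts a system's outcome $g(x)$ when $d(g(x),f(x))<\epsilon$. Her approval is valuable only if she is fair herself. They therefore propose to screen auditors against a benchmark system, and they bound the bias of an auditor who accepts the benchmark in terms of $\epsilon$.

However, $\epsilon$ is latent, so the platform cannot evaluate these bounds. The analysis also assumes that the auditor shares the platform's metric, and the experiments replace her binary feedback with her exact labels. This leaves the basic question open: \emph{can accept/reject verdicts alone reveal how fair an auditor is?} The question is hardest when her standards vary between cases, as they do when she is more lenient towards some individuals, or when the ``auditor'' is a crowd. Three lines of earlier work bear on it.

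\begin{enumerate}[label=(\roman*)]
\item \emph{Human Feedback in Fair Learning}: Gillen \emph{et al.} \cite{GJKR} and Bechavod \emph{et al.} \cite{BJW} learn individually fair policies from a trusted auditor whose metric is unknown. Yan and Zhang \cite{YZ} audit a model that reveals its labels. Telukunta and Nadendla \cite{TN22} give PAC learning guarantees for a latent model of binary feedback. We assume no relation between the auditor's judgements of different individuals.

\item \emph{Locating Ideal Points}: A convex set in $\R^k$ with a known inner ball can be optimized over with $\tilde O(k^2)$ membership queries \cite{LSV}. This locates $f(x)$, but any method that locates each $f(x)$ needs more verdicts per individual as the accuracy improves. Preference learning pools comparisons across people by assuming a shared metric \cite{CMVN} or a known one \cite{TCV}.

\item \emph{Probing Random Sets}: One-point probes give the expected volume of a random set \cite{Mol}, and three-point probes give the Euler characteristic of regular planar sets \cite{LR}. Local lattice counts of this kind are in general biased on sets with corners \cite{Svane}. In stereology, plane sections do not determine a general population of ellipsoids \cite{CO}, and particles are counted with three-dimensional probes \cite{Sterio}. These are the closest precedents we know for a threshold governed by dimension.
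\end{enumerate}

This paper answers the question for $M$-ary classifiers with an all-or-nothing threshold. With $M-1$ verdicts per individual, the group fairness of a screened auditor can be estimated to any accuracy (Theorem \ref{thm:upper}). The norms are arbitrary, and may be polyhedral like total variation. With $M-2$ verdicts, no audit improves on the trivial bounds in the worst case (Theorem \ref{thm:lower}). The same threshold governs the largest unfairness that the auditor would let pass, which is the quantity bounded in \cite[Proposition 3]{TN21}. These results concern what verdicts can identify. Our bound on the number of individuals is polynomial in the inverse accuracy for fixed $M$, but is far too large for practice.

Section \ref{sec:model} states the model. Section \ref{sec:min} shows how to estimate the minimum of a convex function from a few binary answers. Section \ref{sec:upper} applies this to auditors, and Section \ref{sec:lower} proves the matching impossibility result.

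\section{Non-Comparative Auditing with Latent Metrics}\label{sec:model}
Let $\mathcal X$ be a finite population with the uniform distribution. Each $x\in\mathcal X$ has a known protected attribute $A$ and a known true label $Y\in\{1,\dots,M\}$, where label $1$ is favourable. Put $k=M-1$. An outcome is a lottery over the labels, written as a point of
\[
\Delta=\{p\in\R^k:\ p_j\ge0,\ p_1+\dots+p_k\le1\},\qquad p_M=1-p_1-\dots-p_k .
\]
We use the standard group fairness notions \cite{DHPRZ,HPS,Chou} in the form considered in \cite{TN21}.

\begin{defn}[Group Fairness Gaps]
For $f:\mathcal X\to\Delta$, the statistical parity, equal opportunity and calibration gaps are the largest differences, between two values $a$ of the protected attribute, in
\[
\E[f_j\mid A=a]\ \ (\text{for any label }j),\qquad \E[f_1\mid A=a,Y=1],\qquad \frac{\E[f_1\one_{Y=1}\mid A=a]}{\E[f_1\mid A=a]},
\]
respectively.
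\end{defn}

\begin{defn}[Auditor]
An auditor assigns to each $x$ a desired outcome $f(x)$, a tolerance $\epsilon_x>0$, and a metric $d_x$ induced by a norm on $\R^k$. Her acceptance set
\[
K_x=\{p:\ d_x(p,f(x))<\epsilon_x\}
\]
is contained in $\Delta$. Her verdict on a pair $(x,p)$ reveals whether $p\in K_x$.
\end{defn}

The condition $K_x\subseteq\Delta$ ensures that the whole ball can be probed. Without it, even unlimited verdicts need not determine $f(x)$. Points outside $\Delta$ count as rejected without being shown to the auditor.

\begin{defn}[$r$-Screened Auditor]
Given a known benchmark $g:\mathcal X\to\Delta$, an auditor is $r$-screened if each $K_x$ contains the open Euclidean ball of radius $r$ around $g(x)$.
\end{defn}

This is the screening test of \cite{TN21} with a margin. Since $K_x$ is symmetric about $f(x)$, it implies $2f(x)-g(x)\in\Delta$. Hence, for a constant benchmark, the statistical parity and equal opportunity gaps of $f$ are at most $1/2$.

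\begin{defn}[Leniency]
The leniency $\Lambda$ of an auditor is the supremum of the statistical parity gap over all systems $g'$ with $g'(x)\in K_x$ for every $x$. Optimizing each $g'(x)$ separately gives
\begin{equation}\label{eq:leniency}
\Lambda=\max_{j,\ a\ne a'}\Big(\E\big[\sup_{p\in K_x}p_j\mid A=a\big]-\E\big[\inf_{p\in K_x}p_j\mid A=a'\big]\Big).
\end{equation}
\end{defn}

Consider a bank that approves or denies loans, so that $M=2$ and $K_x$ is an interval around $g(x)$. Show the auditor a uniformly random $p\in[0,1]$. Then $g(x)+\frac12\operatorname{sign}(p-g(x))\one[p\in K_x]$ has mean $f(x)$, and one verdict suffices. Now let the bank also offer loans with collateral, so that $K_x$ is planar. Averaging the accepted points weights each applicant by the unknown area of $K_x$. This is harmless if the metric and tolerance are the same for everyone, but otherwise it confounds the auditor's opinions with her tolerance. The next section removes these weights.

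\section{Estimating a Minimum from Binary Answers}\label{sec:min}
Fix $m\ge0$ and $0<c_0<c_1$. Let $\mathcal C$ be the class of convex functions $\varphi:\R^m\to\R$ satisfying
\[
c_0\sqrt{1+|z|^2}\le\varphi(z)\le c_1\sqrt{1+|z|^2}.
\]
Each $\varphi\in\mathcal C$ is $c_1$-Lipschitz. Its minimum lies in $[c_0,c_1]$ and is attained at a point with $|z|\le c_1/c_0$. A \emph{query} $(z,t)$ reveals whether $\varphi(z)>t$, with an arbitrary answer in case of equality. In this section, $C$ denotes constants that depend only on $m,c_0,c_1$.

\begin{defn}[$(q,B)$-Estimability]
A functional $\Phi:\mathcal C\to\mathbb C$ is $(q,B)$-estimable if some randomized procedure makes at most $q$ non-adaptive queries and outputs $Z$, where $|Z|\le B$ whatever the answers, and $\E Z=\Phi(\varphi)$ for every $\varphi\in\mathcal C$.
\end{defn}

\begin{prop}\label{prop:rules}
Estimability obeys the following rules.
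\begin{enumerate}[label=(\alph*)]
\item The product of a $(q,B)$-estimable and a $(q',B')$-estimable functional is $(q+q',BB')$-estimable.
\item If the $\Phi_\omega$ are $(q,B)$-estimable, measurably in $\omega$, and $\nu$ is a complex measure with total variation $\|\nu\|$, then $\int\Phi_\omega\,d\nu(\omega)$ is $(q,B\|\nu\|)$-estimable.
\item Let $h:\mathcal C\to[t_0,t_1]$, and suppose that one query decides whether $h>t$ whenever $h\ne t$. For $w\in C^1[t_0,t_1]$, the functional $w(h)$ is $(1,|w(t_0)|+(t_1-t_0)\max|w'|)$-estimable.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), multiply independent outputs. For (b), draw $\omega$ from $|\nu|/\|\nu\|$, estimate $\Phi_\omega$, and multiply by $\|\nu\|\,d\nu/d|\nu|$. For (c), draw $t$ uniformly from $[t_0,t_1]$ and output $w(t_0)+(t_1-t_0)w'(t)\one[h>t]$.
\end{proof}

Thus sums and integrals cost no extra queries, while each factor of a product costs one. Our goal is to approximate $\min\varphi$ by an integral of products with $m+1$ factors.

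\subsection{A Formula for the Convex Conjugate}
Write $\psi^*(y)=\sup_z(y\cdot z-\psi(z))$, so that $\min\psi=-\psi^*(0)$. Conjugation does not increase distances in the supremum norm. Let $\hat u(\xi)=\int e^{-i\xi\cdot y}u(y)\,dy$. The next identity is a Fourier form of the known duality between the Hessian measures of $\psi$ and $\psi^*$; see \cite{CLM}.

\begin{prop}\label{prop:fourier}
Let $m\ge1$, and let $\psi$ be a smooth convex function that equals $|z|^2/2$ for $|z|\ge\rho$. Put $u(y)=\psi^*(y)-|y|^2/2$. Let $J(z)$ be the sum of the principal minors of order $m-1$ of $\nabla^2\psi(z)$, with $J=1$ if $m=1$. Then $u$ vanishes for $|y|\ge\rho$, and
\begin{equation}\label{eq:fourier}
-|\xi|^2\hat u(\xi)=\int_{|z|\le\rho}\Big(e^{-i\xi\cdot\nabla\psi(z)}J(z)-m\,e^{-i\xi\cdot z}\Big)\,dz .
\end{equation}
Moreover, $J\ge0$ and $\int_{|z|\le\rho}J=m\operatorname{vol}\{|z|\le\rho\}$.
\end{prop}
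\begin{proof}
If $|y|\ge\rho$, then $\nabla\psi(y)=y$, so $u(y)=0$. Suppose first that $\nabla^2\psi$ is positive definite everywhere. Then $\nabla\psi$ is a diffeomorphism of $\R^m$. It fixes every point outside the ball of radius $\rho$, and so maps this ball onto itself. At $y=\nabla\psi(z)$ we have $\nabla^2\psi^*(y)=(\nabla^2\psi(z))^{-1}$, and therefore
\[
\tr\nabla^2\psi^*(y)\,dy=\tr\big((\nabla^2\psi)^{-1}\big)\det\nabla^2\psi\,dz=J(z)\,dz .
\]
Taking the Fourier transform of $\tr\nabla^2u=\tr\nabla^2\psi^*-m$ gives \eqref{eq:fourier}. In general, apply this to $(1-t)\psi+t|z|^2/2$ and let $t\downarrow0$. Finally, $J\ge0$ by convexity, and its integral is obtained by setting $\xi=0$.
\end{proof}

The minors in \eqref{eq:fourier} have $m-1$ factors. The exponential involves only one directional derivative, which we will replace by a difference of two values. This accounts for $m+1$ factors. The bound on $\int J$ keeps the error of that replacement small even near corners.

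\subsection{The Estimator}
\begin{prop}\label{prop:min}
Let $G:[c_0,c_1]\to\mathbb C$ be twice continuously differentiable with $|G|,|G'|,|G''|\le1$, and let $\tau\in(0,1]$. There is an $\big(m+1,\ C\tau^{1-4(m+1)^2}\big)$-estimable functional $\Phi$ such that
\[
|\Phi(\varphi)-G(\min\varphi)|\le C\tau\qquad\text{for all }\varphi\in\mathcal C .
\]
\end{prop}
\begin{proof}
For $m=0$, use Proposition \ref{prop:rules}(c). Let $m\ge1$. For $s\in[c_0,c_1]$, Taylor's formula reads
\[
G(s)=G(c_0)+G'(c_0)\big(\max\{s,c_0\}-c_0\big)+\int_{c_0}^{c_1}G''(t)\big(\max\{s,t\}-t\big)\,dt .
\]
By Proposition \ref{prop:rules}(b), it suffices to treat $\max\{\min\varphi,t\}$ uniformly in $t\in[c_0,c_1]$.

\emph{Step 1: Fixing the behaviour at infinity.} Put $L=c_1^2/(2c_0^2)$ and
\[
\psi(z)=\max\{L+\varphi(z),\ L+t,\ |z|^2/2\}.
\]
A minimizer of $\varphi$ satisfies $|z|^2/2\le L$, so $\min\psi=L+\max\{\min\varphi,t\}$. One query compares $\psi(z)$ with any threshold different from it. There is a radius $\rho_0$, depending only on $c_0,c_1$, such that $\psi=|z|^2/2$ for $|z|\ge\rho_0$. Let $\rho=\rho_0+2$. On the ball of radius $\rho+2$, the function $\psi$ is $C$-Lipschitz and takes values in $[0,C]$.

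Let $u=\psi^*-|y|^2/2$, which vanishes for $|y|\ge\rho_0$. For $|y|\le\rho_0$, every maximizer in the definition of $\psi^*(y)$ has norm at most $\rho_0$. Hence $u$ is $2\rho_0$-Lipschitz and $|\hat u|\le C$. We must estimate $u(0)=-\min\psi$.

\emph{Step 2: Smoothing separately for each frequency.} Let $\eta=\tau^{m+2}$. Given $\xi\ne0$, put $\theta=\xi/|\xi|$. Let $U$ be uniform on $[-\frac12,\frac12]$, and let $V$ be independent of $U$ with a fixed smooth even density $\chi$ supported in the unit ball. Define
\[
W=\eta U\theta+\eta^2V,\qquad \psi_\theta(z)=\E\,\psi(z+W)-\tfrac12\E|W|^2 .
\]
Then $\psi_\theta$ is smooth and convex, equals $|z|^2/2$ for $|z|\ge\rho$, and satisfies $\sup|\psi_\theta-\psi|\le C\eta$. Let $u_\theta$ and $J_\theta$ be associated with it as in Proposition \ref{prop:fourier}. It follows that $|\hat u_\theta(\xi)-\hat u(\xi)|\le C\eta$.

Integrating over $U$ gives
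\[
\theta\cdot\nabla\psi_\theta(z)=\eta^{-1}\E\big[\psi(z+\tfrac\eta2\theta+\eta^2V)-\psi(z-\tfrac\eta2\theta+\eta^2V)\big].
\]
For $|z|\le\rho$, this differs by at most $C\eta$ from
\[
D_\theta(z)=\eta^{-1}\big[\psi(z+\tfrac\eta2\theta)-\psi(z-\tfrac\eta2\theta)\big].
\]
Define
\[
T(\xi)=-\frac1{|\xi|^2}\int_{|z|\le\rho}\Big(e^{-i|\xi|D_\theta(z)}J_\theta(z)-m\,e^{-i\xi\cdot z}\Big)\,dz .
\]
Since $J_\theta\ge0$ and its integral over the ball is at most $C$, Proposition \ref{prop:fourier} yields
\begin{equation}\label{eq:Terror}
|T(\xi)-\hat u(\xi)|\le C\eta\,(1+|\xi|^{-1}).
\end{equation}

\emph{Step 3: Counting queries.} The exponential $e^{-i|\xi|D_\theta(z)}$ is a product of two functions, each of a single value of $\psi$. By Proposition \ref{prop:rules}, it is $(2,C(1+|\xi|/\eta)^2)$-estimable. Each Hessian entry
\[
\partial_i\partial_j\psi_\theta(z)=\eta^{-4}\,\E\int\psi(z+\eta U\theta+\eta^2v)\,\partial_i\partial_j\chi(v)\,dv
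\]
is $(1,C\eta^{-4})$-estimable. Thus $J_\theta(z)$ is $(m-1,C\eta^{-4(m-1)})$-estimable. For $|\xi|\ge\tau\ge\eta$, we conclude that $T(\xi)$ is $(m+1,C\eta^{2-4m})$-estimable.

\emph{Step 4: Fourier inversion.} Put
\[
\Phi_0=(2\pi)^{-m}\int_{|\xi|\ge\tau}T(\xi)\,e^{-\tau^2|\xi|^2/2}\,d\xi .
\]
The same integral with $\hat u$ in place of $T$, taken over all of $\R^m$, is the average of $u$ against a Gaussian of standard deviation $\tau$. That average is within $C\tau$ of $u(0)$. The frequencies $|\xi|<\tau$ contribute at most $C\tau^m$. By \eqref{eq:Terror}, replacing $\hat u$ by $T$ costs at most $C\eta\tau^{-m-1}=C\tau$. Therefore $|\Phi_0-u(0)|\le C\tau$.

Finally, $\Phi_0$ is estimable with $m+1$ queries and bound $C\tau^{-m}\eta^{2-4m}=C\tau^{-(4m^2+7m-4)}$, which is at most $C\tau^{1-4(m+1)^2}$. The functional $-\Phi_0-L$ is the required approximation to $\max\{\min\varphi,t\}$.
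\end{proof}

\begin{cor}[to Proposition \ref{prop:min}]\label{cor:marginals}
If $\varphi$ is a random element of $\mathcal C$, then the laws of $(\varphi(z_0),\dots,\varphi(z_m))$, for $z_0,\dots,z_m\in\R^m$, determine the law of $\min\varphi$.
\end{cor}
\begin{proof}
These laws determine $\E\,\Phi(\varphi)$ for each $\Phi$ in Proposition \ref{prop:min}. Letting $\tau\to0$, they determine $\E\,G(\min\varphi)$ for every smooth $G$.
\end{proof}

\section{Identification of Fair Auditors from Few Verdicts}\label{sec:upper}
We now apply Section \ref{sec:min} to an $r$-screened auditor, with verdicts in the role of queries. Constants may depend on $k$ and $r$. For a unit vector $e\in\R^k$, let
\[
h_x(e)=\sup_{p\in K_x}e\cdot(p-g(x)).
\]
Let $\gamma(y)=\inf\{t>0:\ g(x)+y/t\in K_x\}$. This gauge is convex and satisfies $|y|/2\le\gamma(y)\le|y|/r$. Identify $e^\perp$ with $\R^{k-1}$ and put $\varphi(z)=\gamma(e+z)$. Then $\varphi\in\mathcal C$ with $m=k-1$, $c_0=1/2$ and $c_1=1/r$. By homogeneity of $\gamma$,
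\begin{equation}\label{eq:support}
h_x(e)=\sup_{y\ne0}\frac{e\cdot y}{\gamma(y)}=\frac1{\min\varphi}.
\end{equation}
For $t>0$, the verdict on $g(x)+(e+z)/t$ answers the query $(z,t)$. For $t\le0$, the answer is known. Hence Proposition \ref{prop:min} estimates any smooth function of $h_x(e)$ from $k$ verdicts. Moreover, the symmetry of $K_x$ gives
\begin{equation}\label{eq:centre}
e\cdot f(x)=e\cdot g(x)+\tfrac12\big(h_x(e)-h_x(-e)\big).
\end{equation}

\subsection{Evaluating Group Fairness}
\begin{thm}\label{thm:upper}
For every $M\ge2$ and $r>0$ there is a constant $C$ with the following property. Let $\alpha,\beta\in(0,1)$, and let $\mathcal G$ be a family of groups, each containing at least a fraction $\mu$ of the population. Sample
\[
n\ge C\mu^{-1}\alpha^{-8k^2}\log(2|\mathcal G|/\beta)
\]
distinct individuals uniformly. Using $M-1$ non-adaptive verdicts on each, one can estimate
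\[
\E[f_j\mid x\in H],\qquad \E\big[\sup_{p\in K_x}p_j\mid x\in H\big],\qquad \E\big[\inf_{p\in K_x}p_j\mid x\in H\big]
\]
for all labels $j$ and all $H\in\mathcal G$. For every $r$-screened auditor, all errors are at most $\alpha$ with probability at least $1-\beta$.
\end{thm}
\begin{proof}
Each $p_j$ is an affine function of $p$. By \eqref{eq:centre}, each of the $3M$ quantities attached to $x$ is a known affine combination of $h_x(e)$ and $h_x(-e)$ for some $e$. Apply Proposition \ref{prop:min} to a multiple of $G(s)=1/s$, with $\tau$ a small multiple of $\alpha$. By \eqref{eq:support} and Proposition \ref{prop:rules}(b), each quantity has an estimator with $k$ verdicts, bias at most $\alpha/3$, and absolute value at most $C\alpha^{1-4k^2}$.

For each sampled individual, choose one of the $3M$ quantities uniformly. Record $3M$ times the real part of its estimate, and record zero for the others. This uses $k$ verdicts and preserves all means. Estimate each group average by averaging these records over the sampled members of the group.

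The Chernoff and Hoeffding bounds hold for sampling without replacement \cite{Hoe}. Each group receives at least $\mu n/2$ individuals, except with probability $e^{-\mu n/8}$. Given their number, they form a uniform subset of the group, and given the sample, the records of different individuals are independent. Thus the sampling error and the error due to randomization are each at most $\alpha/3$, except with probability $4\exp(-\mu n\alpha^{8k^2}/C)$. A union bound completes the proof.
\end{proof}

Take the groups $\{A=a\}$ and $\{A=a,Y=1\}$. Theorem \ref{thm:upper} gives the statistical parity gap, the equal opportunity gap and, by \eqref{eq:leniency}, the leniency to within $2\alpha$. It gives the calibration gap to within $O(\alpha/b)$ when every $\E[f_1\mid A=a]$ is at least $b\ge2\alpha$. The questions do not depend on $\mathcal G$, so the same verdicts serve many overlapping protected attributes. The estimate of leniency uses only the convexity of $K_x$, and therefore also covers asymmetric tolerances and balls truncated by $\Delta$.

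In the banking example with three decisions, two verdicts per applicant suffice. Greater accuracy requires more applicants, but never a third question about any of them.

\subsection{Evaluating Individual Fairness}
Individual fairness depends nonlinearly on $f$. Twice as many verdicts suffice for any continuous dependence.

\begin{cor}[to Proposition \ref{prop:min}]\label{cor:law}
For every continuous $F:\Delta\to\R$ and $\alpha>0$, the value $F(f(x))$ has an estimator with $2k$ verdicts and bias at most $\alpha$, bounded in terms of $F,\alpha,k,r$ only. The same holds for $F(f(x),f(x'))$, where $F$ is continuous on $\Delta^2$, with $2k$ verdicts on each individual.
\end{cor}
\begin{proof}
For $\xi\ne0$ and $e=\xi/|\xi|$, equation \eqref{eq:centre} gives
\[
\exp(i\xi\cdot f(x))=\exp(i\xi\cdot g(x))\,\exp\big(\tfrac i2|\xi|h_x(e)\big)\,\exp\big(-\tfrac i2|\xi|h_x(-e)\big).
\]
Each of the last two factors is uniformly approximated by functionals estimable from $k$ verdicts. By the Stone--Weierstrass theorem, $F$ is a uniform limit of linear combinations of exponentials. Now apply Proposition \ref{prop:rules}(a,b).
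\end{proof}

Fix a similarity metric $\mathcal D$ on individuals and a continuous reference metric $d$ on outcomes. The average violation
\[
\E\big[\one[\mathcal D(x,x')\le\kappa]\,\max\{d(f(x),f(x'))-\delta,\,0\}\big]
\]
vanishes exactly when $f$ is $(\kappa,\delta)$-individually fair in the sense of \cite{TN21}. In a large population, Corollary \ref{cor:law} estimates it to any accuracy by averaging over disjoint random pairs.

\subsection{Auditing without a Benchmark}
\begin{cor}[to Proposition \ref{prop:min}]
Suppose only that each $K_x$ contains the open Euclidean ball of radius $r$ around the unknown point $f(x)$. Then Corollary \ref{cor:law} holds with $3k+1$ verdicts per individual.
\end{cor}
\begin{proof}
Choose a finite continuous partition of unity $(w_o)$ on $\Delta$, where $w_o$ vanishes at distance $r/2$ or more from the point $o$. Let $T_o$ be the $k+1$ vertices of a regular simplex with centre $o$ and circumradius $r/2$. If $w_o(f(x))\ne0$, then $T_o\subseteq K_x$. Hence
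\[
F(f(x))=\sum_o\one[T_o\subseteq K_x]\,(w_oF)(f(x)).
\]
The indicator costs $k+1$ verdicts. When it equals one, $K_x$ contains the ball of radius $r/(2k)$ around $o$, so Corollary \ref{cor:law} estimates the second factor with $o$ as the benchmark. When it equals zero, so does its product with that estimate. The sum costs no further verdicts. For two individuals, approximate $F$ by sums of products.
\end{proof}

\section{Impossibility with One Verdict Fewer}\label{sec:lower}
We now construct two laws on ellipsoids whose centres are far apart, although any $k-1$ verdicts have exactly the same distribution under both. Put $m=k-1$, and write a positive definite $k\times k$ matrix as
\[
S=\begin{pmatrix}Q&b\\ b^{\mathsf T}&c\end{pmatrix},\qquad v(S)=c-b^{\mathsf T}Q^{-1}b=\min_{z\in\R^m}(z,1)^{\mathsf T}S(z,1).
\]

\begin{defn}[Invisible Measure]
A finite signed measure on positive definite matrices is invisible if its image under $S\mapsto(y_1^{\mathsf T}Sy_1,\dots,y_m^{\mathsf T}Sy_m)$ is zero for all $y_1,\dots,y_m\in\R^k$.
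\end{defn}

\subsection{Hiding the Minimum of a Quadratic}
Let $\Omega=\det\big(\frac{1+\delta_{ij}}2\,\frac{\partial}{\partial S_{ij}}\big)$ be Cayley's differential operator on symmetric matrices. For every complex symmetric matrix $Z$,
\begin{equation}\label{eq:symbol}
\Omega\,e^{\tr(ZS)}=\det(Z)\,e^{\tr(ZS)}.
\end{equation}
The next formula belongs to the classical family of Cayley--G{\aa}rding identities \cite{Gar,FK}. We include a direct proof.

\begin{prop}\label{prop:cayley}
For $m\ge1$ and $\omega\in\mathbb C$, we have $\displaystyle\Omega\,e^{-\omega v(S)}=-\frac{m!\,\omega}{2^m\det Q}\,e^{-\omega v(S)}$.
\end{prop}
\begin{proof}
Let $F_j(S)=(\det Q)^{-j/2}e^{-\omega v(S)}$. Suppose that $j\ge k$ is an integer and $\omega>0$. Up to a constant factor, $F_j$ is the Gaussian integral
\[
\int_{(\R^m)^j}\exp\Big(-\frac\omega j\sum_{l=1}^jy_l^{\mathsf T}Sy_l\Big)\,dz_1\cdots dz_j,\qquad y_l=(z_l,1).
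\]
By \eqref{eq:symbol}, $\Omega F_j/F_j=(-\omega/j)^{m+1}\,\E\det\sum_ly_ly_l^{\mathsf T}$, where the $z_l$ are independent and identically distributed Gaussians with covariance $\frac j{2\omega}Q^{-1}$. The Cauchy--Binet formula and independence give
\[
\E\det\sum_ly_ly_l^{\mathsf T}=j(j-1)\cdots(j-m)\det\E[y_1y_1^{\mathsf T}].
\]
The last determinant equals that of the covariance of $z_1$. Therefore
\[
\frac{\Omega F_j}{F_j}=-\frac{\omega}{2^m\det Q}\prod_{l=1}^m(l-j).
\]
For fixed $S$, both sides are polynomials in $(j,\omega)$. The identity thus holds for all $j$ and $\omega$, and we set $j=0$.
\end{proof}

This formula yields an invisible perturbation that changes the law of $v$ slightly. To amplify the change, we use Reiter's property of solvable groups \cite[Appendix G]{BHV}: if $\Gamma$ is a solvable locally compact group, $E\subseteq\Gamma$ is compact and $\varepsilon>0$, there is a compactly supported probability measure $\lambda$ on $\Gamma$ with $\|U\lambda-\lambda\|\le\varepsilon$ for all $U\in E$. Here $U\lambda$ is the left translate of $\lambda$.

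\begin{prop}\label{prop:hide}
Let $\nu_0,\nu_1$ be smooth probability densities supported in a compact interval $I\subset(0,\infty)$, and let $\varepsilon\in(0,1)$. There are compactly supported probability measures $P_0,P_1$ on positive definite matrices such that $P_1-P_0$ is invisible and $v(S)\in I$ on both supports. Moreover, the law of $v(S)$ under $P_i$ is a mixture that gives weight at least $1-\varepsilon$ to $\nu_i$.
\end{prop}
\begin{proof}
For $m=0$, take $P_i=\nu_i$. Let $m\ge1$. We use $(Q,b,v)$ as coordinates, which preserves Lebesgue measure. Put $R(v)=\int_0^v(\nu_1-\nu_0)$, a smooth function supported in $I$. For a smooth real function $\zeta(Q,b)$ with compact support in the set where $Q$ is positive definite, define
\[
d\sigma=\Omega\big[\zeta(Q,b)R(v)\big]\,dS .
\]
Any matrix $\sum_{l\le m}t_ly_ly_l^{\mathsf T}$ is singular. Integration by parts and \eqref{eq:symbol} therefore show that $\int\exp(i\sum_lt_ly_l^{\mathsf T}Sy_l)\,d\sigma=0$. Hence $\sigma$ is invisible. In contrast, Proposition \ref{prop:cayley} gives
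\[
\int e^{itv}\,d\sigma=\Big(\frac{(-1)^m m!}{2^m}\int\frac{\zeta}{\det Q}\,dQ\,db\Big)\int e^{itv}R'(v)\,dv .
\]
Choose $\zeta$ so that the factor in parentheses equals one. Then the $v$-marginal of $\sigma$ is $\nu_1-\nu_0$.

Let $\Gamma$ be the solvable group of upper triangular $k\times k$ matrices with positive diagonal and last diagonal entry one. By Cholesky factorization, each $S$ is uniquely $U^{\mathsf T}\operatorname{diag}(1,\dots,1,v)\,U$ with $U\in\Gamma$ and $v=v(S)$. For $V\in\Gamma$, the map $S\mapsto V^{\mathsf T}SV$ sends $(U,v)$ to $(UV,v)$. It preserves invisibility, because it only replaces the test vectors $y_l$ by $Vy_l$.

By Reiter's property, choose $\lambda$ with $\|U\lambda-\lambda\|\le\varepsilon/\|\sigma\|$ for every $(U,v)$ in the support of $\sigma$. Averaging the images of $\sigma$ over $V\sim\lambda$ gives the invisible measure
\[
\bar\sigma=\int(U\lambda)\otimes\delta_v\;d\sigma(U,v)=\lambda\otimes(\nu_1-\nu_0)+\varrho,\qquad\|\varrho\|\le\varepsilon .
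\]
The remainder $\varrho$ has total mass zero, so its positive and negative parts have the same mass $w\le\varepsilon$. Set
\[
P_1=\frac{\lambda\otimes\nu_1+\varrho^+}{1+w},\qquad P_0=\frac{\lambda\otimes\nu_0+\varrho^-}{1+w}.
\]
These measures have compact support in $\Gamma\times I$, and $P_1-P_0=\bar\sigma/(1+w)$.
\end{proof}

The functions $z\mapsto\sqrt{(z,1)^{\mathsf T}S(z,1)}$, for $S$ in these supports, belong to a single class $\mathcal C$. Hence $m+1$ cannot be replaced by $m$ in Corollary \ref{cor:marginals}.

\subsection{Indistinguishable Auditors}
Consider a population with $N$ individuals in each of the four cells $(A,Y)\in\{a,a'\}\times\{1,2\}$. With a constant benchmark, the trivial upper bound is $\bar b=1/2$ for the statistical parity and equal opportunity gaps, and $\bar b=1$ for the calibration gap and the leniency.

\begin{thm}\label{thm:lower}
For every $M\ge2$ and $\alpha\in(0,1/4)$, there are a margin $r>0$ and a constant benchmark such that the following holds for all large $N$ and each of these four quantities. No audit using at most $M-2$ verdicts per individual distinguishes, with success probability $2/3$, the $r$-screened auditors whose value is at most $\alpha$ from those whose value is at least $\bar b-\alpha$.

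This holds even if the audit questions the entire population adaptively, every $d_x$ is a Mahalanobis metric, and the tolerance is a known constant.
\end{thm}
\begin{proof}
Put $\varepsilon=\alpha/10$. Apply Proposition \ref{prop:hide} with $I=[1/(1-\varepsilon),2/\varepsilon]$, with $\nu_0$ supported where $1/v\le\varepsilon$, and with $\nu_1$ supported where $1/v\ge1-2\varepsilon$. The means $\ell_i=\E_{P_i}[1/v]$ satisfy
\[
\ell_0\le2\varepsilon,\qquad\ell_1\ge1-3\varepsilon .
\]
Associate with $S$ the ellipsoid $E_S=\{y\in\R^k:\ y^{\mathsf T}Sy<y_k\}$. The minimum of $y^{\mathsf T}Sy$ for fixed $y_k$ is $v\,y_k^2$. Thus $y_k$ ranges over $(0,1/v)$ on $E_S$, and the centre has last coordinate $1/(2v)$. By compactness of the supports, these ellipsoids are uniformly bounded, and for some small $t>0$ they all contain a fixed ball around $(0,\dots,0,t)$.

Map them into $\Delta$ by the invertible affine map
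\[
p_1=y_k,\qquad p_{j+1}=\frac{\varepsilon}{2k}+s\,y_j\quad(1\le j<k),
\]
where $s>0$ is so small that $p_2,\dots,p_k\in[0,\varepsilon/k]$ on every ellipsoid. Let the benchmark be the image of $(0,\dots,0,t)$. Each image ellipsoid is a Mahalanobis ball of any prescribed radius, after scaling its metric. Every assignment of these ellipsoids to individuals is therefore an $r$-screened auditor, for one fixed $r>0$.

Assign $P_0$ or $P_1$ to each cell, and draw the individuals' ellipsoids independently. Fix the audit's internal randomness. The probability of any complete transcript is a product, over individuals, of the probabilities of at most $k-1$ specified verdicts. By invisibility, each factor is the same under $P_0$ and $P_1$. Hence the law of the audit's answer does not depend on the assignment.

As $N\to\infty$, the law of large numbers gives the following limits in probability.
\begin{enumerate}[label=(\roman*)]
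\item With $P_1$ in every cell, all three gaps tend to zero, and the limiting leniency is at least $\ell_1\ge1-3\varepsilon$.
\item With $P_0$ in every cell, the limiting leniency is at most $\ell_0+\varepsilon\le3\varepsilon$.
\item With $P_1$ on group $a$ and $P_0$ on group $a'$, the limiting statistical parity and equal opportunity gaps are at least $(\ell_1-\ell_0)/2\ge\frac12-3\varepsilon$.
\item With $P_1$ on the cells $(a,1)$ and $(a',2)$, and $P_0$ on the others, the calibration gap tends to $(\ell_1-\ell_0)/(\ell_1+\ell_0)\ge1-5\varepsilon$.
\end{enumerate}
For each quantity and large $N$, one assignment thus gives a value at most $\alpha$ with probability at least $0.9$, and another gives a value at least $\bar b-\alpha$ with probability at least $0.9$. A successful audit would answer ``low'' with probability at least $0.6$ under the first, and ``high'' with probability at least $0.6$ under the second. This is impossible, since its answer has the same law in both cases.
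\end{proof}

Return to the bank with three decisions. One auditor would approve both groups with probability close to one half. Another would do so for one group, and would almost always refuse approval to the other. Both accept the benchmark. If the platform asks one further question per applicant, their answers have the same distribution, however many applicants it examines. Two questions per applicant separate them.

\section{Conclusion and Future Work}
We showed that $M-1$ verdicts per individual are necessary and sufficient to identify the group fairness and the leniency of a screened auditor whose norms and tolerances are unknown. For individual fairness, and for auditing without a benchmark, we gave upper bounds of $2M-2$ and $3M-2$ verdicts, but did not determine the exact thresholds. We also made no attempt to optimize the exponent in Theorem \ref{thm:upper}. The main remaining problem is the optimal trade-off between the number of verdicts per individual and the number of individuals once the threshold has been reached.

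\end{document}
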